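\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\safeopt}{\textsc{SafeOpt}}
\newcommand{\safeslope}{\textsc{SafeSlope}}
\newcommand{\safezoom}{\textsc{SafeZoom}}

\begin{document}
\title{Instance-Optimal Safe Controller Design with a Multi-Fidelity Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A design model of a system should reduce the number of experiments needed to tune its controller safely. The guarantee of Lau, Srivastava, and Bopardikar for \safeslope, like later guarantees of its type, asks for at least order $\epsilon^{-2}$ experiments to reach precision $\epsilon$, whatever the shape of the design model. We propose an algorithm called \safezoom\ that is optimal for every H\"older design model, up to a polylogarithmic factor at fixed confidence. We assume a fine grid and a Mat\'ern model error of smoothness $\nu>1$. If any procedure, safe or not, returns a reachable controller after $T$ experiments, then with high probability \safezoom\ safely finds one that is at least as good on the same system, using polylogarithmically many times $T$ experiments. We also determine the exact exponent of $1/\epsilon$ for the auto-regressive multi-fidelity model. It is independent of the dimension, and it ranges from $0$ to $2$ with the smoothness of the two fidelities.
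\end{abstract}

\section{Introduction}
Controllers are usually designed on a model and then tuned on hardware. Hardware experiments are expensive, and a poor choice of gains can damage the system. We study how many experiments are needed when the design model is used as well as possible and every experiment must be safe.

Gaussian process (GP) optimization \cite{srinivas} is a standard tool for this task. \safeopt\ \cite{sui} grows a safe set using a known Lipschitz constant, and the variant in \cite{berkenkamp} uses confidence bounds alone. Lau, Srivastava, and Bopardikar \cite{lau} introduced \safeslope, which estimates slopes from the posterior and incorporates a design model through the auto-regressive (AR-1) prior of \cite{kennedy}. Their main theorem gives precision $\epsilon$ once $t/(\beta_t\gamma_t)$ is of order $|\bar R_0|/\epsilon^2$. Here $\beta_t$ is a confidence parameter, $\gamma_t$ is the maximum information gain, and $\bar R_0$ is a reachable set.

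Later work developed other safe exploration rules \cite{bottero,hubotter}. In particular, Prajapat et al.\ \cite{prajapat} removed the factor $|\bar R_0|$ from bounds of this type. With logarithmic $\beta_t$ and the Mat\'ern estimate of $\gamma_t$ in \cite{vakili}, their condition asks for $\tilde O(\epsilon^{-2-n/\nu})$ experiments in dimension $n$. Without safety constraints, cumulative regret $\tilde O(\sqrt T)$ is known for sufficiently smooth GP priors \cite{scarlett,iwazaki,takeno}, which corresponds to $\tilde O(\epsilon^{-2})$ experiments. Multi-fidelity GP optimization has also been analyzed through the information gain \cite{kandasamy}.

Sharper results exist in neighboring problems. Smooth functions with a strongly convex minimum can be optimized faster than $\epsilon^{-2}$ by sampling at a suitable distance from the minimizer \cite{polyak,belitser}. In linear bandits, designs that estimate differences between candidates are nearly instance-optimal \cite{fiez}. We borrow both ideas. None of the results above determines what can be achieved safely from a given design model.

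Our \underline{main contributions} are as follows.

1) We introduce \safezoom\ and prove that it matches every competing procedure on the same realization of the cost, with a polylogarithmic overhead in the number of experiments (Theorem~\ref{thm:main}). This holds for each design model, and the competitor may ignore safety. The time $t^*$ of \cite{lau} is thus replaced by the best possible time, up to this overhead. The benchmark is also stronger: it is the minimum over the whole connected safe region, with no margin.

2) We find the optimal exponent of $1/\epsilon$ for the AR-1 model, by proving upper and lower bounds (Theorem~\ref{thm:rate}). Low-fidelity data can lower this exponent, in some cases to zero.

\section{Problem Overview}
\subsection{Motivating Scenario}
As in \cite{lau}, let $x$ collect the gains of a controller, and let $f(x)$ be its cost on the true system, such as the logarithm of a quadratic cost. Gains with $f(x)>h$ are unsafe. A design model supplies an approximate cost $f_L(x)$ for all candidate gains, without experiments and without noise.

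We scale the candidates to the grid $\X=\{0,1/N,\dots,1\}^n$, with $N\ge2$. Two points are \emph{neighbors} if they differ by $1/N$ in one coordinate and agree in the others. For vectors, $|\cdot|$ is the maximum norm, and $B(z,b)=\{x\in\X:|x-z|\le b\}$. An experiment at $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\xi^2)$ noise, where $\xi>0$.

\subsection{Multi-Fidelity Gaussian Processes}
We say that a centered stationary GP on $\mathbb R^n$ has \emph{smoothness} $\nu$ if its spectral density $\varphi(\omega)$ lies between two positive multiples of $(1+|\omega|)^{-2\nu-n}$. The Mat\'ern-$\nu$ process is an example. The AR-1 model is
\[
f=m+g,\qquad m=\rho f_L .
\]
The function $m$ is known on $\X$. The error $g$ has a known kernel $k$, variance $v^2$, and smoothness $\nu>1$. We treat two settings.
\begin{itemize}
\item \emph{Fixed design model.} The function $m$ is arbitrary, subject to $|m(x)-m(x')|\le H|x-x'|^\alpha$ on $[0,1]^n$ for some $\alpha\in(0,1]$ and $H\ge1$. We put $a=\min\{\nu,2\}$. This includes the single-fidelity problem with prior mean $m$.
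\item \emph{Random design model.} Here $\rho\ne0$, and $f_L$ is a GP of smoothness $\nu_L>0$ that is independent of $g$. We put $a=\min\{\nu_L,\nu,2\}$, $\alpha=\min\{\nu_L,1\}/2$, and $H=1$.
\end{itemize}

Given $m$ and $t$ experiments, the posterior of $f$ is Gaussian. It is given by the usual regression formulas even when the inputs are chosen adaptively. Let $\mu_t(x)$ and $\sigma_t(x)$ be the posterior mean and standard deviation of $f(x)$. Let $\sigma_t(x,x')$ be the posterior standard deviation of $f(x)-f(x')$.

\subsection{Problem Statement}
We are given a nonempty seed set $S_0\subseteq\X$, which may depend on $m$. A statement holds \emph{with risk $r$} if
\[
\Pr(f\le h\text{ on }S_0,\text{ and the statement fails})\le r .
\]
A \emph{$T$-competitor} is any procedure that makes at most $T$ experiments and returns a point $\tilde x\in\X$. It knows $m$, $k$, $\xi$, $h$, and $S_0$. It may be adaptive, randomized, and tailored to $m$, and it may sample unsafe points.

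We seek a single algorithm that samples only safe points and whose recommendation is as good as any reachable point returned by a $T$-competitor, after not many more than $T$ experiments.

\section{Algorithms and Main Results}
We recall \safeslope, describe \safezoom, define the benchmark, and then state the guarantees.

\subsection{The \safeslope\ Algorithm \cite{lau}}
\safeslope\ adds a neighbor to its safe set when confidence bounds on a value and a slope certify it. It samples the most uncertain point among the potential minimizers and expanders. Theorem~3.1 of \cite{lau} states that, with high probability, all samples are safe and the recommendation is within $\epsilon$ of $f^*_\epsilon=\min_{\bar R_\epsilon(S_0)}f$ from the first time $t^*$ with
\begin{equation}\label{eq:old}
\frac{t^*}{\beta_{t^*}\gamma_{t^*}}\ge\frac{C_1(|\bar R_0(S_0)|+1)}{\epsilon^2},
\qquad C_1=\frac{8v^2}{\log(1+v^2\xi^{-2})}.
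\end{equation}
The set $\bar R_\epsilon(S_0)$ contains the points that the slope bounds can certify, step by step, with margin $\epsilon$.

\subsection{The \safezoom\ Algorithm}
The main change is that \safezoom\ samples in a \emph{neighborhood} of the potential minimizers. The potential minimizers themselves soon lie too close together to reveal the slope of $g$. Fix $\delta\in(0,1/2]$ and set $\beta_t=2\log(|\X|^2\pi^2t^2/(6\delta))$.

\textbf{Step 1:} Form the bounds $u_t=\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$ and $\ell_t=\mu_{t-1}-\beta_t^{1/2}\sigma_{t-1}$.

\textbf{Step 2:} Start from $S_{t-1}$, and add neighbors $x$ of the current set with $u_t(x)\le h$ until none is left. Call the result $S_t$.

\textbf{Step 3:} Form the potential minimizers $M_t=\{x\in S_t:\ell_t(x)\le\min_{S_t}u_t\}$, and choose $z_t\in\arg\min_{S_t}\mu_{t-1}$. Note that $z_t\in M_t$.

\textbf{Step 4:} Sample a point $x_t$ that maximizes $\sigma_{t-1}$ over
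\begin{equation}\label{eq:D}
D_t=\begin{cases}S_t,&t\text{ odd},\\
\{x\in S_t:\dist(x,M_t)\le t^{-1/(2\nu)}\},&t\text{ even},\end{cases}
\end{equation}
and record $s_t=\sigma_{t-1}(x_t)$.

\textbf{Step 5:} For $t\ge2$, recommend $\hat x_t=z_j$, where $j$ minimizes $s_j$ over the even integers in $(t/2,t]$.

The algorithm does not take $\epsilon$, $T$, $H$, $\alpha$, or $\nu_L$ as an input.

\begin{algorithm}[t]
\caption{\safezoom}
\begin{algorithmic}[1]
\STATE \textbf{Input:} grid $\X$, design model $m$, kernel $k$, noise level $\xi$, limit $h$, seed $S_0$, parameter $\delta$.
\FOR{$t=1,2,\dots$}
\STATE Compute $u_t$ and $\ell_t$, and grow $S_{t-1}$ into $S_t$.
\STATE Compute $M_t$, $z_t$, and the set $D_t$ in \eqref{eq:D}.
\STATE Run an experiment at $x_t\in\arg\max_{D_t}\sigma_{t-1}$ and update the posterior.
\STATE Recommend $\hat x_t$ as in Step 5.
\ENDFOR
\end{algorithmic}
\end{algorithm}

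\subsection{Reachability}
For a level $h'$, let $R(h')$ be the set of endpoints of paths of neighbors that start in $S_0$ and have $f\le h'$ at every vertex. When the seed is safe, define
\[
R=R(h),\qquad x^*\in\arg\min_Rf,\qquad f^*=f(x^*),\qquad\Delta(x)=f(x)-f^* .
\]
These objects do not depend on any algorithm. When the slope bounds of \safeslope\ are valid, each point added to $\bar R_\epsilon(S_0)$ is a safe neighbor of an earlier one. Hence $\bar R_\epsilon(S_0)\subseteq R$ and $f^*\le f_\epsilon^*$.

\subsection{Theoretical Results}
For $\zeta\in(0,1/2]$ and real $t\ge1$, put
\[
\Lambda_t=H\zeta^{-1}\log(Nt/\delta)\ge2 .
\]
The letters $C$ and $c$ denote large and small positive constants, which may change from line to line. They depend only on $n$, $\alpha$, $\xi$, $k$, and, for a random design model, the law of $\rho f_L$.

\begin{theorem}[Instance Optimality of \safezoom]\label{thm:main}
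In either setting there is a constant $C$ such that, if $N\ge\Lambda_1^C$, then \safezoom\ has the following properties.
\begin{itemize}
\item With risk $\delta$, $f(x_t)\le h$ for all $t\ge1$.
\item Fix any $T\ge1$ and any $T$-competitor, with output $\tilde x$. With risk $\delta+\zeta$, if $\tilde x\in R$ then
\[
f(\hat x_t)-f^*\le\tfrac12\big(f(\tilde x)-f^*\big)\qquad\text{for all }t\ge t^*:=T\Lambda_T^C .
\]
\end{itemize}
\end{theorem}

The first point is the safety guarantee. The second point compares two recommendations on the same function $f$, with no additive error. In particular, if the competitor finds $x^*$ exactly, then so does \safezoom. The condition on $N$ holds for all sufficiently fine grids.

To compare with \eqref{eq:old}, let $T_{\rm opt}\ge1$ be the least budget with which some competitor returns a point of $R$ satisfying $\Delta\le\epsilon$, with risk $\zeta'$. Theorem~\ref{thm:main} gives precision $\epsilon/2$, with risk $\delta+\zeta+\zeta'$, from time
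\[
t^*=T_{\rm opt}\,\Lambda_{T_{\rm opt}}^C .
\]
At fixed confidence, therefore, no other algorithm can improve this time by more than a polylogarithmic factor, for any design model. The second result evaluates this time.

\begin{theorem}[Optimal Exponent for the AR-1 Model]\label{thm:rate}
Let
\[
p=2\,\frac{\max\{1-1/a,\,0\}}{1-1/\nu}\in[0,2].
\]
\begin{enumerate}
\item[(i)] In either setting, suppose $N\ge\Lambda_1^C$. With risk $\delta+\zeta$, we have $\Delta(\hat x_t)\le\epsilon$ for all $\epsilon\in(0,1)$ and all $t\ge\epsilon^{-p}\Lambda_{1/\epsilon}^C$. If $a\le1$, then on the same event $\hat x_t=x^*$ for all $t\ge\Lambda_1^C$.
\item[(ii)] Suppose that the design model is random, or that $m=0$. There is an event $U$ of positive probability, not depending on $N$, on which $f\le h$ everywhere and for which the following holds. For each $p'\in(0,p)$,
\[
\Pr\big(U\cap\{\Delta(\tilde x)\le\epsilon\}\big)\to0\qquad\text{as }\epsilon\to0,
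\]
uniformly over all $N\ge\epsilon^{-1/a}$ and all $\epsilon^{-p'}$-competitors.
\end{enumerate}
\end{theorem}

The denominator of $p$ measures how quickly the slope of the error can be learned. The numerator measures how accurately that slope must be known. A rough design model has sharp minima, whose locations are insensitive to a small error in the slope. For $a=2$, we get $p=\nu/(\nu-1)$, the exponent that Polyak and Tsybakov \cite{polyak} found under strong convexity.

\begin{remark}
The theorem in \cite{lau} is stated for every kernel and grid, and its dependence on the risk is logarithmic. Our theorems assume smoothness $\nu>1$ and a fine grid, and the overhead is polynomial in $1/\zeta$. Its exponent $C$ grows with the dimension. Section~\ref{sec:limits} shows that Theorem~\ref{thm:main} cannot hold for $\nu<1$ or with polylogarithmic dependence on the risk. Section~\ref{sec:general} covers other kernels and grids.
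\end{remark}

Both theorems are proved in the Appendix.

\section{A Worked Example}
Consider two gains, as in the example of \cite{lau}, and take $\nu=5/2$. The table lists the number of experiments that each bound requires, omitting logarithms. The first two rows use $\gamma_t=\tilde O(t^{n/(2\nu+n)})$ from \cite{vakili}. All entries come from the formulas, and we report no simulations.

\begin{center}
\begin{tabular}{ll}
\hline
Guarantee&Experiments\\\hline
\safeslope, by \eqref{eq:old}&$|\bar R_0|^{7/5}\epsilon^{-14/5}$\\
Condition without $|\bar R_0|$, as in \cite{prajapat}&$\epsilon^{-14/5}$\\
\safezoom, $\nu_L\ge2$ or any fixed design model&$\epsilon^{-5/3}$\\
\safezoom, $\nu_L=3/2$&$\epsilon^{-10/9}$\\
\safezoom, $\nu_L\le1$&$1$ (exact minimizer)\\\hline
\end{tabular}
\end{center}

Suppose that $\nu_L=3/2$ and the low-fidelity data are discarded. Then $f$ is a centered GP of smoothness $3/2$, and Theorem~\ref{thm:rate} with $m=0$ gives the optimal exponent $2$. The design model thus lowers the optimal exponent from $2$ to $10/9$.

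\section{Discussion and Extensions}
\subsection{Extension to Continuous Space}
The extension of the convergence guarantee to a continuum is left open in \cite{lau}, because \eqref{eq:old} contains a cardinality. Let $f_c^*$ be the infimum of $f$ over the points of $[0,1]^n$ that are joined to $S_0$ by a curve in $\{f\le h\}$. On the event of Lemma~\ref{lem:geometry}, we claim that
\begin{equation}\label{eq:cont}
f^*\le f_c^*+CH\zeta^{-1}N^{-\alpha}.
\end{equation}

We use the notation of that lemma's proof. The condition $N\ge\Lambda_1^C$ gives $H_1N^{-\alpha}\le\tau$. Let $x$ be the endpoint of such a curve. We may assume $f(x)\le\min_{S_0}f\le h-2\tau_1$. The vertices of the closed grid cubes met by the curve form a connected set on which $f\le h+\tau$. Hence a vertex $x'$ of a cube containing $x$ lies in $R(h+\tau)$, and $f(x')\le f(x)+H_1N^{-\alpha}\le h-\tau_1$. The cell $Q$ of $x'$ has $F_Q\le h+\tau$, and therefore $F_Q\le h-\tau$. Since $f\le h$ on $Q$, we get $x'\in R$, which proves \eqref{eq:cont}.

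Taking $N$ polynomial in $H/(\zeta\epsilon)$ and $\log(1/\delta)$, with the seed on the grid, now gives precision $\epsilon$ against $f_c^*$ in $\tilde O(\epsilon^{-p})$ experiments.

\subsection{Limits of Instance Optimality}\label{sec:limits}
\begin{proposition}\label{prop:limits}
Let $g$ have any smoothness $\nu>0$, and let $\alpha=\min\{\nu,1\}/2$. There are constants $H$ and $\iota\ge0$, with $\iota>0$ if $\nu<1$, for which the following holds. For each $N$ there are a fixed design model with parameters $(\alpha,H)$ and points $x',x''\in\X$ such that the output $\hat x$ of any procedure with $t\ge1$ experiments satisfies
\[
\Pr\big(f\le h\text{ on }\X,\ f(\hat x)>\min\{f(x'),f(x'')\}\big)\ge c\min\{1,N^{\iota}t^{-1/2}\}.
\]
\end{proposition}

\begin{proof}
Let $x',x''$ be neighbors, and put $m=h-2H+H\dist(\cdot,\{x',x''\})^\alpha$. Let $\|\cdot\|_\alpha$ be the supremum norm plus the $\alpha$-H\"older constant. If $\|g\|_\alpha<H$, then $f\le h$ everywhere and every minimizer is $x'$ or $x''$.

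Let $Z$ be $g(x')-g(x'')$ scaled to unit variance, and let $\psi=\mathbb E[Zg]$. Then $g_0=g-Z\psi$ is independent of $Z$. The Cauchy--Schwarz inequality gives $\|\psi\|_\alpha\le C$, and fact (G1) in the Appendix gives $\mathbb E\|g_0\|_\alpha\le C$. Choose $H$ so that $\|g_0\|_\alpha+\|\psi\|_\alpha<H$ with probability at least $1/2$.

Condition on such a $g_0$ and on $|Z|=z$, where $0<z\le\min\{1,\xi/(2\sqrt t\|\psi\|_\infty)\}$. The sign of $Z$ is uniform, and it decides which of $x',x''$ is the unique minimizer. The Kullback--Leibler divergence between the two laws of the data is at most $2tz^2\|\psi\|_\infty^2/\xi^2\le1/2$. By Pinsker's inequality, the procedure misses the minimizer with conditional probability at least $1/4$.

It remains to show $\|\psi\|_\infty\le CN^{-\iota}$. We always have $\|\psi\|_\infty\le v$. For $\nu<1$, choose $\iota>0$ with $\nu+\iota<\min\{1,2\nu\}$. The covariance of $g(x)$ with $g(x')-g(x'')$ is at most $\int\min\{2,|\omega|/N\}\varphi\,d\omega\le CN^{-\nu-\iota}$ in absolute value. The variance of the difference is $\int(2-2\cos(\omega\cdot(x'-x'')))\varphi\,d\omega\ge cN^{-2\nu}$.
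\end{proof}

Now consider the two competitors that always return $x'$ and always return $x''$. To match each with risk $\zeta$, for small $\zeta$, any algorithm needs $cN^{2\iota}\zeta^{-2}$ experiments. So the overhead must be polynomial in $1/\zeta$, and for $\nu<1$ it must be polynomial in $N$. We do not settle the case $\nu=1$.

\subsection{Other Kernels and Coarse Grids}\label{sec:general}
For any grid, any kernel with variance at most $v^2$, and any radii in \eqref{eq:D}, \safezoom\ remains safe by Lemma~\ref{lem:conf}. It also keeps a bound of the known form in \cite{prajapat}.

Indeed, the standard estimate $4\sum_{j\le t}s_j^2\le C_1\gamma_t$ holds \cite{srinivas}, with repeated inputs allowed in $\gamma_t$. Suppose $t\ge4$ and $t/(\beta_t\gamma_t)\ge8C_1/\epsilon^2$. Then $2\beta_t^{1/2}s_j\le\epsilon$ for some odd $j\le t/2$ and for some even $j\in(t/2,t]$. Let $d_0$ be the largest prior standard deviation of a difference between neighbors, and put $h'=h-\epsilon-2\beta_t^{1/2}d_0$. At the odd time, the argument of Lemma~\ref{lem:expand} gives $S_j\supseteq R(h')$. The even time then gives $f(\hat x_t)\le\min_{R(h')}f+\epsilon$, with risk $\delta$.

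\section{Conclusion}
Sampling in a shrinking neighborhood of the potential minimizers makes safe Bayesian optimization instance-optimal, up to polylogarithmic factors at fixed confidence, for every H\"older design model. For the AR-1 model, the optimal exponent is an explicit function of the smoothness of the two fidelities.

Open questions include the smallest possible overhead, the case $\nu=1$, and design models that are themselves noisy or costly to evaluate.

\appendix
\section{Appendix: Proofs of the Main Results}
We use two standard facts about a GP of smoothness $\nu$ on $[0,1]^n$.
\begin{itemize}
\item[(G1)] For each noninteger $s\in(0,\nu)$, its paths lie in the H\"older space $C^s$, and their $C^s$ norm has finite mean. This follows from Kolmogorov's continuity theorem, applied to the mean-square derivatives.
\item[(G2)] Each uniform neighborhood of a function in its reproducing kernel Hilbert space has positive probability \cite{vdv}. This space contains the restrictions of all functions in $C_c^\infty(\mathbb R^n)$.
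\end{itemize}
Put $q=(\nu-1)/(2\nu)$. For $t\ge T\ge1$, we have $\Lambda_t\le\Lambda_T(1+\log(t/T))$. Hence, for any fixed $C_0,s>0$, there is a $C$ such that
\begin{equation}\label{eq:absorb}
t\ge T\Lambda_T^C\quad\Longrightarrow\quad\Lambda_t^{C_0}(T/t)^s\le1 .
\end{equation}

We begin with the confidence bounds of \cite{srinivas}, applied also to differences.

\begin{lemma}[Confidence Bounds]\label{lem:conf}
With probability at least $1-\delta$, for all $t\ge1$ and $x,x'\in\X$,
\begin{align*}
|f(x)-\mu_{t-1}(x)|&\le\beta_t^{1/2}\sigma_{t-1}(x),\\
|f(x)-f(x')-\mu_{t-1}(x)+\mu_{t-1}(x')|&\le\beta_t^{1/2}\sigma_{t-1}(x,x').
\end{align*}
On this event, if the seed is safe, then $S_t\subseteq R$ for all $t$.
\end{lemma}
\begin{proof}
Given the past, each inequality fails with probability at most $e^{-\beta_t/2}$. There are at most $|\X|^2$ distinct nontrivial inequalities at time $t$, so a union bound gives the first claim. Each point added in Step 2 is a neighbor of the current set and has $f\le u_t\le h$. The second claim follows by induction.
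\end{proof}

The next lemma finds independent Gaussian components in the prior and the posterior. If a Gaussian vector has covariance $\Sigma\succeq\psi\psi^\top$, then it has the law of $f_0+Z\psi$, where $Z\sim\mathcal N(0,1)$ is independent of $f_0$. We then say that $\psi$ \emph{splits off}.

\begin{lemma}[Splitting]\label{lem:split}
Let $g$ have any smoothness $\nu>0$, and let $\phi\in C_c^\infty(\mathbb R^n)$. There is a $c_\phi>0$ such that, for all $z\in\mathbb R^n$ and $b\in(0,1]$, the function
\[
\psi=c_\phi b^\nu\phi\big((\cdot-z)/b\big)
\]
splits off from $g$ on $\X$. It also splits off from the posterior after any $T\le b^{-2\nu}$ experiments.
\end{lemma}
\begin{proof}
Write $\psi(x)=\int e^{\mathrm i\omega\cdot x}\hat\psi(\omega)\,d\omega$. A change of variables gives
\[
\int\frac{|\hat\psi|^2}{\varphi}\,d\omega\le Cc_\phi^2\int|\hat\phi(\omega)|^2(b+|\omega|)^{2\nu+n}\,d\omega\le1
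\]
for small $c_\phi$. By the Cauchy--Schwarz inequality, $L(\psi)^2\le\operatorname{Var}L(g)$ for every linear combination $L$ of evaluations. This proves the first claim.

Now write $g=g_0+Z\psi$, and fix the $T$ inputs. Revealing $g_0$ can only lower a posterior variance, so
\[
\operatorname{Var}(L(g)\mid\text{data})\ge\frac{L(\psi)^2}{1+\xi^{-2}\sum_{j\le T}\psi(x_j)^2}.
\]
The denominator is bounded because $Tb^{2\nu}\le1$. Decreasing $c_\phi$ proves the second claim. The posterior covariance depends only on the realized inputs, so adaptive inputs are covered.
\end{proof}

Fix $\chi\in C_c^\infty(\mathbb R^n)$ that equals $1$ on $[-1,1]^n$ and vanishes outside $[-2,2]^n$. We use Lemma~\ref{lem:split} only for $\phi=\chi$ and $\phi(x)=x^{(i)}\chi(x)$, where $x^{(i)}$ is the $i$-th coordinate. With $b=1$ and $z=0$, it shows that a small constant and a small multiple of $x^{(i)}$ each split off from the prior.

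With $z=\tilde x$, it gives the following. Condition on $m$ and on the data and output of a $T$-competitor, and let $b\le T^{-1/(2\nu)}$. For each $i$, the conditional law of $f$ can be represented as
\begin{equation}\label{eq:tilt}
f(x)=f_0(x)+\theta\,(x^{(i)}-\tilde x^{(i)})\quad\text{on }B(\tilde x,b),
\qquad\theta\sim\mathcal N(0,c^2b^{2\nu-2}),
\end{equation}
with $\theta$ independent of $f_0$.

We next obtain upper bounds on posterior variances. Below, $\sd$ denotes the prior standard deviation.

\begin{lemma}[Local Interpolation]\label{lem:interp}
Let $z\in\X$ and $b\in(0,1]$. There are at most $C$ nodes $y_i\in B(z,b)$ and deterministic functions $L_i$ such that $E(x)=g(x)-\sum_iL_i(x)g(y_i)$ satisfies, for $x,x'\in B(z,b)$,
\begin{align*}
|L_i(x)|&\le C,&|L_i(x)-L_i(x')|&\le C|x-x'|/b,\\
\sd E(x)&\le Cb^\nu,&\sd(E(x)-E(x'))&\le Cb^{\nu-1}|x-x'|.
\end{align*}
Consequently, if $\sigma_j\le s$ on $B(z,b)$, then
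\begin{equation}\label{eq:slope}
\sigma_j(x,z)\le C(s+b^\nu)\,|x-z|/b\qquad\text{for }x\in B(z,b).
\end{equation}
\end{lemma}
\begin{proof}
Let $d=\lfloor\nu\rfloor+1$. If $b<2d/N$, take all points of $B(z,b)$ as nodes and their indicators as the $L_i$. Then $E=0$, and the bounds hold because distinct points are at distance at least $1/N>b/(2d)$.

Otherwise, put $l=\lfloor Nb/(2d)\rfloor/N\in[b/(4d),b/(2d)]$. Take the $d^n$ nodes of the product grid with spacing $l$ that has a corner at $z$ and extends, along each axis, toward the farther face of the unit cube. These nodes lie in $B(z,b)$. Let $L_i$ be their Lagrange polynomials. By scaling, $|L_i|\le C$ and $|\nabla L_i|\le C/b$ on the solid cube $|x-z|\le b$.

On that cube, the function $\Psi(x,\omega)=e^{\mathrm i\omega\cdot(x-z)}-\sum_iL_i(x)e^{\mathrm i\omega\cdot(y_i-z)}$ satisfies
\[
|\Psi|\le C\min\{1,(b|\omega|)^d\},\qquad
|\nabla_x\Psi|\le Cb^{-1}\min\{b|\omega|,(b|\omega|)^d\}.
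\]
For $b|\omega|\ge1$, this follows from the bounds on $L_i$. For $b|\omega|<1$, subtract the Taylor polynomial of degree $d-1$ from the exponential. The interpolation reproduces that polynomial exactly.

Integrate the squares of these bounds against $\varphi\le C|\omega|^{-2\nu-n}$. The integrals converge because $1<\nu<d$, and by scaling they are at most $Cb^{2\nu}$ and $Cb^{2\nu-2}$. This proves the bounds on $E$. Finally, the posterior standard deviation is a seminorm on linear functionals, and it is at most $\sd$. Applying it to $\sum_i(L_i(x)-L_i(z))g(y_i)+E(x)-E(z)$ gives \eqref{eq:slope}.
\end{proof}

The following count uses the fact that a small region has a small information gain. That idea appears in \cite{janz,iwazaki,takeno}.

\begin{lemma}[Counting Uncertain Samples]\label{lem:count}
For every sequence of inputs, every $z\in\X$, and all $r,s>0$,
\[
\#\{j\le t:x_j\in B(z,r),\ \sigma_{j-1}(x_j)>s\}\le C(1+rs^{-1/\nu})^n\,s^{-2}\log(2t).
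\]
\end{lemma}
\begin{proof}
We may assume $s<v$. Put $b=c_0s^{1/\nu}\le1$, with $c_0$ small. Suppose that $M$ of the counted inputs lie in one ball $B(z',b)$, and let $K$ be their prior covariance matrix. Deleting observations increases posterior variances, so the chain rule for determinants gives
\[
\log\det(I+\xi^{-2}K)\ge M\log(1+\xi^{-2}s^2)\ge cMs^2 .
\]
By Lemma~\ref{lem:interp}, $K\preceq2K_1+2K_2$. Here $K_1$ is the covariance of the interpolant, with rank at most $C$ and trace at most $CM$. The matrix $K_2$ is the covariance of $E$, with trace at most $CMb^{2\nu}$. Hence
\[
\log\det(I+\xi^{-2}K)\le\log\det(I+2\xi^{-2}K_1)+2\xi^{-2}\operatorname{tr}K_2
\le C\log(2t)+Cc_0^{2\nu}Ms^2 .
\]
For small $c_0$, this gives $M\le Cs^{-2}\log(2t)$. At most $(1+2r/b)^n$ such balls cover $B(z,r)$.
\end{proof}

We now show that near-minimizers lie close together. The case $a<2$ is an argument in the style of the isolation lemma \cite{mvv}. Related bounds for differences of Gaussian maxima appear in \cite{belloni}.

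\begin{lemma}[Isolation]\label{lem:isolate}
For a fixed nonempty $A\subseteq\X$, let $A_\varepsilon=\{x\in A:f(x)\le\min_Af+\varepsilon\}$. For $r\in[1/(2N),1]$ and $\kappa_0\in(0,1]$,
\[
\Pr(\diam A_{\kappa_0r^a}>r)\le C\sqrt{\kappa_0\log N}.
\]
\end{lemma}
\begin{proof}
Put $\varepsilon=\kappa_0r^a$.

\emph{Case $a=2$.} Fix $i$ and write $f=f_0+\theta x^{(i)}$, where $\theta$ is independent of $f_0$ and has density at most $C$. Given $f_0$, let $j(\theta)\in[0,1]$ be the $i$-th coordinate of the lexicographically first minimizer over $A$. Let $\lambda>0$. Comparing $x\in A_\varepsilon$ with the minimizers at $\theta\pm\lambda$ gives
\[
j(\theta+\lambda)-\varepsilon/\lambda\le x^{(i)}\le j(\theta-\lambda)+\varepsilon/\lambda .
\]
The same comparison with $\varepsilon=0$ shows that $j$ is nonincreasing. Thus $\int(j(\theta-\lambda)-j(\theta+\lambda))\,d\theta\le2\lambda$, and the expected width of $A_\varepsilon$ along axis $i$ is at most $C\lambda+2\varepsilon/\lambda$. Take $\lambda=\sqrt\varepsilon$, sum over $i$, and apply Markov's inequality.

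\emph{Case $a<2$.} Cover $[0,1]^n$ by at most $(6N)^n$ closed cubes $Q$ of side $r/2$ from a regular tiling. Let $Q^+$ be the concentric closed cube of side $r$. Whenever both sets below are nonempty, put
\[
Y_Q=\min_{A\setminus Q^+}f-\min_{A\cap Q}f .
\]
If $\diam A_\varepsilon>r$, then $0\le Y_Q\le\varepsilon$ for a cube $Q$ containing a minimizer. If $Y_Q>0$, then every minimizer lies in $Q^+$. A point lies in at most $3^n$ of the cubes $Q^+$, so $\sum_Q\Pr(Y_Q>0)\le3^n$.

One of $g$ and $\rho f_L$ has smoothness $a$. Apply Lemma~\ref{lem:split} to that process, with $\phi=\chi$, $b=r/4$, and $z$ the center of $Q$. This gives $Y_Q=Y_Q^0+cr^aZ$, where $Z$ is standard normal and independent of $Y_Q^0$.

For $y\ge0$, the standard normal density at $y$ is at most $(1+y)\Pr(Z>y)$. Hence, for all $y\in\mathbb R$, $s>0$, and $W\ge1$,
\[
\Pr(y\le Z\le y+s)\le s\big(2W\Pr(Z>y)+e^{-W^2/2}\big).
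\]
Conditioning on $Y_Q^0$ gives $\Pr(0\le Y_Q\le\varepsilon)\le C\kappa_0\big(2W\Pr(Y_Q>0)+e^{-W^2/2}\big)$. With $W^2=2n\log(6N)$, the sum over $Q$ is at most $C\kappa_0\sqrt{\log N}$.
\end{proof}

The set $R$ depends on $f$, so Lemma~\ref{lem:isolate} does not apply to it directly. The next lemma transfers the bound to $R$. It also shows that $x^*$ can be reached with a positive margin.

\begin{lemma}[Geometry of the Reachable Set]\label{lem:geometry}
There are deterministic $w,\tau,\kappa\in[\Lambda_1^{-C},1]$ such that, with risk $\zeta/2$, we have $B(x^*,w)\subseteq R(h-\tau)$ and
\begin{equation}\label{eq:growth}
\Delta(x)\ge\kappa|x-x^*|^a\ge\kappa|x-x^*|^\nu\qquad\text{for all }x\in R .
\end{equation}
\end{lemma}
\begin{proof}
Given $m$, a constant splits off from $f$. Therefore any functional with $F(f+y)=F(f)+y$ for all constants $y$ has density at most $C$. We exclude four events, each of probability at most $\zeta/8$.
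\begin{enumerate}
\item The $\alpha$-H\"older constant of $f$ on $[0,1]^n$ exceeds $H_1=CH/\zeta\ge1$. Its probability is bounded using (G1) and Markov's inequality.
\item The value $\min_{S_0}f$ lies in $(h-2\tau_1,h]$, where $\tau_1=c\zeta\le1$.
\end{enumerate}
Put $w=(\tau_1/H_1)^{1/\alpha}$, so that $f$ changes by at most $\tau_1$ over distance $w$. Partition $\X$ into $J\le(2/w)^n$ boxes of diameter at most $w$, called cells. For a cell $Q$, let $F_Q=\min\{h':R(h')\cap Q\ne\varnothing\}$. This functional has the shift property above.
\begin{enumerate}
\item[3.] Some $F_Q$ lies in $(h-\tau,h+\tau]$, where $\tau=c\zeta/J\le\tau_1$.
\item[4.] We have $\diam A_{\kappa_0r^a}>r$ for some union $A$ of at most two cells and some $r=2^{-i}\in[1/(2N),1]$. Here $\kappa_0=c\zeta^2J^{-4}(\log N)^{-3}$. Its probability is bounded using Lemma~\ref{lem:isolate} and a union bound over at most $CJ^2\log N$ cases.
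\end{enumerate}

Suppose that the seed is safe and none of these events occurs. Then $f^*\le h-2\tau_1$, so $f\le h-\tau_1$ on the box $B(x^*,w)$. This box contains the cell $Q$ of $x^*$. Since $F_Q\le h$, we have $F_Q\le h-\tau$. The box is connected and meets $R(h-\tau)$, so it lies in $R(h-\tau)$.

Now let $x\in R\setminus\{x^*\}$. If $f(x)>h-\tau_1$, then $\Delta(x)\ge\tau_1\ge\tau_1|x-x^*|^a$. Otherwise, the cell $Q'$ of $x$ lies in $R$, and $x^*$ minimizes $f$ on $A=Q\cup Q'$. Choose $r=2^{-i}$ with $r<|x-x^*|\le2r$. Then $x\notin A_{\kappa_0r^a}$, so $\Delta(x)>\kappa_0|x-x^*|^a/4$. Take $\kappa=\min\{\tau_1,\kappa_0/4\}$. The second inequality in \eqref{eq:growth} holds because $a\le\nu$ and $|x-x^*|\le1$.
\end{proof}

Let $\mathcal G$ be the event that the seed is safe and the conclusions of Lemmas~\ref{lem:conf} and~\ref{lem:geometry} hold. We next follow the algorithm on $\mathcal G$, assuming $N\ge\Lambda_1^C$.

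\begin{lemma}[Expansion]\label{lem:expand}
There is a $t_0\le\Lambda_1^C$ such that $R(h-\tau)\subseteq S_{t_0}$ on $\mathcal G$.
\end{lemma}
\begin{proof}
Put $s=\tau/(4\beta_{t_0}^{1/2})$. By Lemma~\ref{lem:count} with $r=1$, at most $\Lambda_{t_0}^C$ indices $j\le t_0$ have $s_j>s$. By \eqref{eq:absorb}, we can choose $t_0\le\Lambda_1^C$ so that this number is less than $t_0/2$. Then some odd $j\le t_0$ has $\sigma_{j-1}\le s$ throughout $S_j$.

Since $\nu>1$, we have $\sd(g(x)-g(x'))\le C|x-x'|$. Each neighbor $x'$ of a point of $S_j$ therefore has $\sigma_{j-1}(x')\le s+C/N\le2s$, by the condition on $N$. If also $f(x')\le h-\tau$, then $u_j(x')\le f(x')+4\beta_j^{1/2}s\le h$, and Step 2 gives $x'\in S_j$. Induction along paths from $S_0$ completes the proof.
\end{proof}

\begin{lemma}[Error of the Recommendation]\label{lem:zoom}
There is a $t_1\le\Lambda_1^C$ such that, on $\mathcal G$ and for all $t\ge t_1$,
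\begin{equation}\label{eq:zoom}
\Delta(\hat x_t)\le\Lambda_t^C\min\big\{t^{-1/2},\ t^{-q}|\hat x_t-x^*|\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $t_1=\max\{4,2t_0,w^{-2\nu}\}$. Let $\mathcal I$ be the set of even integers in $(t/2,t]$, so that $|\mathcal I|\ge t/8$. For $j\in\mathcal I$, we have $B(x^*,w)\subseteq S_j\subseteq R$. Thus $\ell_j(x^*)\le f^*\le\min_{S_j}u_j$, and $x^*\in M_j$. Since $\sigma_{j-1}\le s_j$ on $M_j$, each $x\in M_j$ satisfies
\[
f(x)\le\ell_j(x)+2\beta_j^{1/2}s_j\le u_j(x^*)+2\beta_j^{1/2}s_j\le f^*+4\beta_j^{1/2}s_j .
\]

Suppose that $s\ge t^{-1/2}$ and $s<s_j\le2s$. By \eqref{eq:growth} and \eqref{eq:D},
\[
|x_j-x^*|\le(8\beta_t^{1/2}s/\kappa)^{1/\nu}+(2/t)^{1/(2\nu)}\le\Lambda_t^Cs^{1/\nu}.
\]
Lemma~\ref{lem:count} bounds the number of such $j\in\mathcal I$ by $\Lambda_t^{C_2}s^{-2}$, for a constant $C_2$. Put $\bar s=5\Lambda_t^{C_2/2}t^{-1/2}$, and sum over $s=2^i\bar s$ with $i\ge0$. Fewer than $t/8$ indices of $\mathcal I$ have $s_j>\bar s$. The index $j$ chosen in Step 5 therefore has $s_j\le\bar s$.

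Fix this $j$, and put $b=t^{-1/(2\nu)}\le\min\{w,j^{-1/(2\nu)}\}$. Then $D_j$ contains both $B(x^*,b)$ and $z_j$. Use \eqref{eq:slope} if $|z_j-x^*|\le b$, and use $\sigma_{j-1}(z_j,x^*)\le2\bar s$ otherwise. In both cases,
\[
\sigma_{j-1}(z_j,x^*)\le C\bar s\min\{1,|z_j-x^*|/b\}.
\]
Finally, $\mu_{j-1}(z_j)\le\mu_{j-1}(x^*)$, so Lemma~\ref{lem:conf} gives $\Delta(z_j)\le\beta_j^{1/2}\sigma_{j-1}(z_j,x^*)$. Since $t^{-1/2}/b=t^{-q}$, this proves \eqref{eq:zoom}.
\end{proof}

The last lemma is the key to instance optimality. By \eqref{eq:tilt}, a competitor is uncertain about the local slope, so its error is unlikely to change much under a small additional tilt. A small error then forces $f$ to grow linearly away from the competitor's output, up to that error. The lemma assumes nothing about $m$.

\begin{lemma}[Stability of a Competitor]\label{lem:stable}
Let $\tilde x$ be the output of a $T$-competitor. Fix $0<b\le T^{-1/(2\nu)}$, $\eta\in(0,1]$, and $\lambda>0$. Put $B=B(\tilde x,b)$ and $\tilde e=f(\tilde x)-\min_Bf$. Outside an event of probability at most $C\lambda b^{1-\nu}\log(4/\eta)$, if $\tilde e\le1$ then
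\begin{equation}\label{eq:cone}
\lambda|x-\tilde x|\le f(x)-\min_Bf+\tilde e+\eta\qquad\text{for all }x\in B .
\end{equation}
\end{lemma}
\begin{proof}
Fix a coordinate $i$, use the representation \eqref{eq:tilt}, and condition also on $f_0$. The function
\[
V(y)=\max_{x\in B}\big\{f_0(\tilde x)-f_0(x)-y(x^{(i)}-\tilde x^{(i)})\big\}
\]
is convex and nonnegative, and $V(\theta)=\tilde e$. Put $\Phi(y)=\log(\min\{V(y),3\}+\eta)$. This function has at most two monotone pieces and takes values in $[\log\eta,\log4]$. Its total variation is at most $2\log(4/\eta)$, so
\[
\int|\Phi(y\pm\lambda)-\Phi(y)|\,dy\le2\lambda\log(4/\eta).
\]
The density of $\theta$ is at most $Cb^{1-\nu}$. By Markov's inequality, $\Phi(\theta\pm\lambda)<\Phi(\theta)+\log2$ for both signs, except with the stated probability.

Suppose that this holds and $\tilde e\le1$. Then $\min\{V(\theta\pm\lambda),3\}<2\tilde e+\eta\le3$, so $V(\theta\pm\lambda)<2\tilde e+\eta$. By the definition of $V$,
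\[
f(\tilde x)-f(x)+\lambda|x^{(i)}-\tilde x^{(i)}|\le2\tilde e+\eta\qquad\text{for all }x\in B .
\]
Substitute $f(\tilde x)=\min_Bf+\tilde e$, and take a union bound over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first point follows from Lemma~\ref{lem:conf}, since $x_t\in S_t$. For the second, put
\[
b=\frac w2\,T^{-1/(2\nu)},\qquad\eta=\kappa N^{-\nu},\qquad
\lambda=\frac{c\,\zeta\,b^{\nu-1}}{\log(4/\eta)} .
\]
Choose $c$ so that the exceptional event of Lemma~\ref{lem:stable} has probability at most $\zeta/2$. We work on $\mathcal G$ and outside that event, at total risk $\delta+\zeta$. By \eqref{eq:growth}, every $x\in R\setminus\{x^*\}$ has $\Delta(x)\ge\eta$.

We have $\kappa(b/2)^\nu\ge\Lambda_1^{-C}T^{-1/2}$ and $\lambda\ge\Lambda_1^{-C}T^{-q}$. By \eqref{eq:zoom} and \eqref{eq:absorb}, for all $t\ge T\Lambda_T^C$,
\begin{equation}\label{eq:two}
\Delta(\hat x_t)\le\tfrac12\kappa(b/2)^\nu
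\qquad\text{and}\qquad
9\Delta(\hat x_t)\le\lambda|\hat x_t-x^*| .
\end{equation}

Let $\tilde x\in R$. If $\Delta(\tilde x)\ge\kappa(b/2)^\nu$, the first inequality proves the claim. Otherwise $\Delta(\tilde x)<1$, and \eqref{eq:growth} places both $\tilde x$ and $\hat x_t$ within distance $b/2$ of $x^*$. Hence
\[
x^*,\ \hat x_t\in B(\tilde x,b)\subseteq B(x^*,w)\subseteq R .
\]
In Lemma~\ref{lem:stable}, we therefore have $\min_Bf=f^*$ and $\tilde e=\Delta(\tilde x)$. Apply \eqref{eq:cone} at $\hat x_t$ and at $x^*$, and add the results. Together with \eqref{eq:two}, this gives
\[
9\Delta(\hat x_t)\le\lambda|\hat x_t-x^*|\le\Delta(\hat x_t)+2\Delta(\tilde x)+2\eta .
\]
Thus $\Delta(\hat x_t)\le(\Delta(\tilde x)+\eta)/4$. If $\tilde x\ne x^*$, then $\eta\le\Delta(\tilde x)$, and the claim follows. If $\tilde x=x^*$, then $\Delta(\hat x_t)<\eta$, which forces $\hat x_t=x^*$.
\end{proof}

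\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) Work on $\mathcal G$, let $t\ge t_1$, and put $r=|\hat x_t-x^*|\le1$. By \eqref{eq:growth} and \eqref{eq:zoom},
\[
\kappa r^a\le\Delta(\hat x_t)\le\Lambda_t^Ct^{-q}r .
\]
If $a\le1$, this forces $r=0$ once $\Lambda_t^Ct^{-q}<\kappa$. By \eqref{eq:absorb}, that holds for $t\ge\Lambda_1^C$. If $a>1$, substitute $r\le(\Delta(\hat x_t)/\kappa)^{1/a}$ on the right. Since $q/(1-1/a)=1/p$, we get $\Delta(\hat x_t)\le\Lambda_t^Ct^{-1/p}$. Now apply \eqref{eq:absorb} with $T=\epsilon^{-p}$, noting that $\Lambda_T\le2\Lambda_{1/\epsilon}$.

(ii) Let $f_\circ(x)=h-n-1+\sum_i(x^{(i)}-1/2)^2$, and let $U$ be the event that $|f-f_\circ|<1/100$ on $[0,1]^n$. By (G2), $\Pr(U)>0$. On $U$, we have $f\le h$ everywhere, so $R=\X$.

We may assume $p>0$, that is, $a>1$. For small $\epsilon$ and $N\ge\epsilon^{-1/a}$, on $U$ every point with $\Delta\le\epsilon$ lies in $[1/4,3/4]^n$. So we may assume that the competitor always returns a point of this cube.

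Put $b=\epsilon^{p'/(2\nu)}$, and choose a multiple $r$ of $1/N$ in $[\epsilon^{1/a},2\epsilon^{1/a}]$. Since $p'/(2\nu)<1/\nu\le1/a$, we have $r\le\min\{b,1/4\}$ for small $\epsilon$. Let $x_\pm$ be $\tilde x$ shifted by $\pm r$ along the first axis, and put $Y=f(x_+)-f(x_-)$. Given $m$ and the competitor's data and output, $Y$ is Gaussian. By \eqref{eq:tilt}, its standard deviation is at least
\[
crb^{\nu-1}\ge c\epsilon^s,\qquad s:=1/a+p'q<1 .
\]

Choose $a'\in(1,a)$ with $a'/a>s$. By (G1), there is an almost surely finite random variable $H'$, not depending on $N$ or $\epsilon$, such that $|f(x+y)+f(x-y)-2f(x)|\le H'|y|^{a'}$ whenever $x\pm y\in[0,1]^n$.

On $U\cap\{\Delta(\tilde x)\le\epsilon\}$, both numbers $f(x_\pm)-f(\tilde x)+\epsilon$ are nonnegative. Their difference is at most their sum in absolute value, so
\[
|Y|\le2\epsilon+H'r^{a'}\le(2+4H')\epsilon^{a'/a}.
\]
The conditional density of $Y$ is at most $C\epsilon^{-s}$. Hence, for each $M>0$,
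\[
\Pr\big(U\cap\{\Delta(\tilde x)\le\epsilon\}\big)\le\Pr(H'>M)+C(2+4M)\epsilon^{a'/a-s}.
\]
The right side does not depend on $N$ or on the competitor. Let $\epsilon\to0$, and then let $M\to\infty$.
\end{proof}

\end{document}
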